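# Asymptotic Limits of Quickest Change Detection with an Energy Harvesting Sensor Whose Only Memory Is Its Battery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analyses of the CUSUM test on an energy harvesting sensor assume that the test statistic is stored at no cost, even through power outages. We ask what delay is possible when nothing but the battery charge passes from one slot to the next. The distributions before and after the change are known, harvests are i.i.d., and the sensor may discard energy. Split the Kullback–Leibler divergence as $I=I_++I_-$, according to whether the likelihood ratio is above or below one. For exponential harvests, we prove that every such sensor with mean time to false alarm $\gamma$ has worst-case delay at least $(1-o(1))\log\gamma/\max(I_+,I_-)$, however large the mean harvest $\bar H$ is. The constant is sharp as the ratio of the sampling energy $E_s$ to $\bar H$ tends to zero. For exponential harvests with $\bar H<E_s$, the optimal delay has order $(E_s/\bar H)\log\gamma$. In contrast, if the harvest density has a power-law tail and finite mean, we construct a sensor with delay $(1+o(1))\log\gamma/I$ for every $\bar H$ and $E_s$. To first order, it matches a sensor with unlimited energy and memory.

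## I. Introduction

In quickest change detection, a sensor must report a change in the distribution of its samples promptly, while keeping the average run-length to a false alarm above a level $\gamma$. Without resource constraints, the optimal delay is asymptotic to $\log\gamma/I$, and the Cumulative Sum (CUSUM) test attains it [1]–[3].

Dey [4] studied this test on a sensor that harvests $\bar H$ units of energy per slot on average and samples whenever it holds more than the required energy $E_s$. To first order, the delays obtained there are $\log\gamma/I$ when $\bar H\ge E_s$ and $\log\gamma/(\pi_1I)$ when $\bar H<E_s$. Here $\pi_1$ is the fraction of slots sampled, which equals $\bar H/E_s$ by energy balance. Geng and Lai [5] proved this sampling rule first-order optimal for a fixed finite battery with integer arrivals. Banerjee and Veeravalli [6] showed that data-dependent skipping retains the delay $\log\gamma/I$ under an average duty cycle constraint.

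All these procedures keep a statistic in a register that costs nothing and survives outages. Harvesting devices are interrupted repeatedly, and even keeping time across interruptions needs special hardware [7]. However, the model of [4] contains two reflected random walks, the CUSUM statistic and the battery level. It is natural to ask whether the second can do the work of the first.

In this paper, we remove the register. The sensor can record evidence only by discarding energy, and each random harvest then corrupts the record. The outcome depends on the shape of the harvest distribution, whereas the first-order delays in [4] depend only on its mean.

* For exponential harvests, information is gained at a rate of at most $J=\max(I_+,I_-)$, where $I/2\le J<I$ (Theorem 1).
* This rate is approached as $E_s/\bar H\to0$. It is exactly the optimal rate under the sampling rule of [4] when the harvest is $E_s$ plus an exponential variable (Theorem 2).
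* For exponential harvests with $\bar H<E_s$, the optimal delay is within constant factors of $\log\gamma/(\pi_1I)$. The factors depend only on the two sample distributions (Theorem 3).
* For power-law harvest densities, the register and the factor $1/\pi_1$ can both be removed (Theorem 4).

Hypothesis testing with restricted memory goes back to Hellman and Cover [8], whose memory is finite, noiseless and freely rewritable. Yu [9] related optimal change detection to integrate-and-fire dynamics. Tarighati, Gross and Jaldén [10] studied decentralized testing by harvesting sensors, with the battery acting as a constraint on transmission. To our knowledge, the optimal delay with the battery as the memory has not been determined before.

## II. Sequential Change Detection without a Register

We first fix the detection problem, then describe the sensor and give two tools used throughout.

### A. Background and notation

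The samples $X_k$ are independent, with density $f_0$ for $k\le\nu$ and $f_1$ for $k>\nu$. Both Kullback–Leibler divergences between $f_0$ and $f_1$ are assumed positive and finite. We write $E_{(\nu)}$ for a change after slot $\nu$, $P_\infty,E_\infty$ when all samples follow $f_0$, and $P_1,E_1$ when all follow $f_1$. As in [4], the delay of an alarm time $T$ is
$$SADD(T)=\sup_{\nu\ge0}E_{(\nu)}[T-\nu\mid T>\nu].$$

Let $Z_k=\log(f_1(X_k)/f_0(X_k))$, $I=E_1Z_1$ and $\Delta=\int(f_1-f_0)^+\in(0,1)$. The function $f_1\log(f_1/f_0)-f_1+f_0$ is nonnegative and integrates to $I$. Its integrals over $\{f_1>f_0\}$ and $\{f_1<f_0\}$ are
$$I_+=E_1Z_1^+-\Delta>0,\qquad I_-=\Delta-E_1Z_1^->0.$$
We put $J=\max(I_+,I_-)$.

### B. Battery-only detectors

The harvests $H_k\ge0$ are i.i.d. with mean $\bar H\in(0,\infty)$ and are independent of the samples. The battery has infinite capacity. Let $Y_k$ be the charge left at the end of slot $k$, with $Y_0=0$. In slot $k$, a *battery-only detector* acts as follows.

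1. It reads the level $B_k=Y_{k-1}+H_k$.
2. It samples ($\xi_k=1$) with a probability $s(B_k)$, which is zero if $B_k\le E_s$.
3. Using only $B_k$, $\xi_k$, the sample if taken, and fresh random numbers, it either raises the alarm or chooses $Y_k\in[0,B_k-\xi_kE_s]$.

The rule is Borel measurable and the same in every slot. Reading and discharging are exact, and $E_s=0$ is allowed. We record the alarm by setting $Y_T=-1$.

Let $D(\gamma)$ be the infimum of $SADD(T)$ over these detectors subject to $E_\infty T\ge\gamma$, and define
$$\underline c=\liminf_{\gamma\to\infty}\frac{D(\gamma)}{\log\gamma},\qquad \overline c=\limsup_{\gamma\to\infty}\frac{D(\gamma)}{\log\gamma}.$$
Our upper bounds hold from every battery state, so all four theorems also hold for Lorden's delay [1].

### C. A reduction for lower bounds

Suppose $\Gamma=E_\infty T<\infty$. The occupation measure
$$m(dy)=\sum_{k\ge0}P_\infty(T>k,\,Y_k\in dy)$$
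has mass $\Gamma$. A superscript $y$ denotes the initial charge, and $P^m=\int m(dy)P^y$. By the Markov property, $P^m_\infty(A)$ is the mean number of indices $k<T$ for which the path after slot $k$ lies in $A$. The next lemma uses the familiar device of averaging over the change point [11].

**Lemma 1.** *Suppose there are $\rho>0$, $C$ and $\eta_n\to0$ such that every detector with $\Gamma<\infty$ satisfies*
$$P_1^m(T\le n)\le\eta_n\Gamma+Cn^2e^{\rho n}.$$
*Then $\underline c\ge1/\rho$.*

*Proof.* Let $\gamma\le\Gamma<\infty$. Averaging the conditional delays with weights $P_\infty(T>\nu)/\Gamma$ gives
$$SADD(T)\ge\frac1\Gamma\int m(dy)E_1^yT\ge n\Big(1-\eta_n-\frac{Cn^2e^{\rho n}}{\gamma}\Big).$$
Take $n=\lfloor\log\gamma/\rho'\rfloor$ with any $\rho'>\rho$. If $E_\infty T=\infty$, add an independent alarm with a sufficiently small probability in each slot. This makes $\gamma\le\Gamma<\infty$ and does not increase $SADD$. ∎

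For example, $P^m_\infty(T\le n)\le n$. A change of measure on $\{\sum_{k\le n}Z_k\le\rho n\}$ with $\rho>I$ then recovers the classical bound $\underline c\ge1/I$ for every harvest distribution.

### D. Running a CUSUM test in the battery

Let the sensor plan an expenditure $u_k$ in each slot. With a fixed probability $s$ it plans to sample and spend $u_k=u(X_k)\ge E_s$. Otherwise $u_k=0$.

**Lemma 2.** *Let $\theta\ne0$ and $V_k=\theta(u_k-H_k)$. If $E_\infty e^{V_1}\le1$ and $\mu=E_1V_1\in(0,\infty)$, then $\overline c\le1/\mu$.*

*Proof.* Fix $h>0$.

* If $\theta<0$, the *filling detector* computes $Y_k=(B_k-u_k)^+$. Put $W_k=|\theta|Y_k$.
* If $\theta>0$, the *draining detector* computes $Y_k=\min(B_k-u_k,h/\theta)$. Put $W_k=h-\theta Y_k$.

Both raise the alarm at the first $k\ge1$ with $W_k\ge h$. If a planned sample is unaffordable, then $B_k-u_k\le0$ whatever its value, so the rule can be executed without it. In both cases $W_k=(W_{k-1}+V_k)^+$.

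From any state, the delay is at most the time $\sum V_k$ takes to reach $h$. By the elementary renewal theorem, this has mean $(1+o(1))h/\mu$.

For false alarms from $W_0=0$, let $R_0=0$ and $R_k=(1+R_{k-1})e^{V_k}$. Then $R_k-k$ is a $P_\infty$-supermartingale and $R_T\ge e^h$, so $E_\infty T\ge e^h$.

The draining detector starts instead at $W_0=h$. Jensen's inequality gives $E_\infty V_1<0$. Hence, with a probability $p_0>0$ independent of $h$, all partial sums of the $V_k$ are negative and tend to $-\infty$. Then $W_k$ reaches $0$ before an alarm, so $E_\infty T\ge p_0e^h$. Take $h=\log(\gamma/p_0)$. ∎

## III. Performance Analysis when the Harvest Is Exponential

In this section $H_k$ is exponential. We choose the unit of energy so that $\bar H=1$, and write $\epsilon=E_s/\bar H$.

The lower bound splits a path to the alarm at its highest battery level. We show that the climb to this level can use only the information $I_-$, and the descent from it only $I_+$. The tools are level crossing arguments from queueing theory [12] and an analogue of the scale function of a process without upward jumps [13].

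### A. Level crossings of the battery state

Fix a detector with $\Gamma<\infty$. A slot $k\le T$ *upcrosses* a level $x\ge0$ if $Y_{k-1}\le x<B_k$, and *downcrosses* it if $Y_k\le x<B_k$. Exponential harvests of any rate $\lambda$ have two properties:

* **(E1)** Given the past, the density of $B_k$ at $x$ is $\lambda$ times the probability that slot $k$ upcrosses $x$.
* **(E2)** Given the past and such an upcrossing, the process continues as if $Y_{k-1}=x$.

Let $\tau_z=\min\{k:B_k>z\}$, and call slot $j$ a *record* if $B_j>B_i$ for all $i<j$. Summing (E1) over the slots gives, for $g\ge0$ and any sample distribution,
$$E^y\sum_{\text{records }j\le n\wedge T}g(B_j)=\lambda\int_y^\infty P^y(\tau_z\le n\wedge T)\,g(z)\,dz.\tag{1}$$

Let $N(x)$ be the mean number of upcrossings of $x$ under $P_\infty$. By (E1), $N$ is also the occupation density of $B_1,\dots,B_T$. Put $\kappa(b,x)=P_\infty(Y_1\le x\mid B_1=b)$. The path starts at $0$ and ends at $-1$, so it has as many downcrossings of $x$ as upcrossings. It also has exactly one alarm. Therefore
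$$\int_x^\infty N(b)\kappa(b,x)\,db=N(x),\qquad\int_0^\infty N(b)\kappa(b,-1)\,db=1.\tag{2}$$

We run the same detector under two auxiliary i.i.d. laws. The joint density of $(H_k,X_k)$ at $(t,x)$ is
$$e^{-(1+\Delta)t}\max(f_0,f_1)(x)\ \text{ under }Q_\uparrow,\qquad e^{-(1-\Delta)t}\min(f_0,f_1)(x)\ \text{ under }Q_\downarrow.$$
These are probability densities, because $\max(f_0,f_1)$ and $\min(f_0,f_1)$ integrate to $1+\Delta$ and $1-\Delta$.

### B. The climb and the descent

**Lemma 3.** *For $n\ge2$ and $z\ge0$,*
$$\int_{[0,z]}m(dy)\,Q_\uparrow^y(\tau_z\le n\wedge T)\le e\,n\,N(z).$$

*Proof.* Put $\beta=1-1/n$. Define $\psi(y)=E_\infty^y[\beta^{\tau_z-1};\tau_z\le T]$ on $[0,z]$, and $\psi(-1)=0$. For $0\le y\le x\le z$, (E2) gives
$$\psi(y)=E^y_\infty[\beta^{\tau_x-1};\tau_x\le T]\,\psi(x),$$
so $\psi$ is nondecreasing.

For $f\ge0$, let $\Psi_f(b)=\int f(x)E[\psi(Y_1)\mid B_1=b,X_1=x]\,dx$. Conditioning on the first slot,
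$$\psi(y)=e^{-(z-y)}+\beta\int_y^ze^{-(b-y)}\Psi_{f_0}(b)\,db.$$
Thus $\psi$ is absolutely continuous on $[0,z]$, with $\psi(z)=1$ and $\psi'=\psi-\beta\Psi_{f_0}$ almost everywhere.

Write $f^*=\max(f_0,f_1)$. Since $Y_1\le B_1$ and $\psi$ is nondecreasing, $\Psi_{f^*}\le\Psi_{f_0}+\Delta\psi$. Hence $\psi'\le(1+\Delta)\psi-\beta\Psi_{f^*}$, which integrates to
$$\psi(y)\ge e^{-(1+\Delta)(z-y)}+\beta\int_y^ze^{-(1+\Delta)(b-y)}\Psi_{f^*}(b)\,db.$$
The right side is the first-slot recursion under $Q_\uparrow$. Iterating it $n$ times yields
$$\psi(y)\ge\beta^{n-1}Q^y_\uparrow(\tau_z\le n\wedge T)\ge e^{-1}Q^y_\uparrow(\tau_z\le n\wedge T).$$

Finally, $\int_{[0,z]}\psi\,dm$ is the $P_\infty$-mean of a sum over the indices $k<T$ with $Y_k\le z$. The term for $k$ is $\beta^{l-k-1}$ if the next upcrossing of $z$ occurs in slot $l$, and zero if there is none. Each upcrossing receives total weight at most $1/(1-\beta)=n$. So $\int_{[0,z]}\psi\,dm\le nN(z)$. ∎

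**Lemma 4.** *Let $r_n(b)=Q_\downarrow(T\le n,\ \max_{k\le T}B_k=b\mid B_1=b)$. Then*
$$\int_0^\infty N(b)r_n(b)\,db\le\frac{n}{1-\Delta}.$$

*Proof.* Put $\lambda=1-\Delta$. On the event defining $r_n(b)$, either $Y_1=-1$, or $Y_1=y\ge0$. In the second case, the process restarted from $y$ attains its maximum at a record of level at most $b$. By (1) and the Markov property at that record, the conditional probability of the event given $Y_1=y$ is at most $\lambda\int_y^br_{n-1}(x)\,dx$.

The sample density under $Q_\downarrow$ is at most $f_0/\lambda$. Therefore
$$\lambda r_n(b)\le\kappa(b,-1)+\int_0^b\kappa(b,x)\,\lambda r_{n-1}(x)\,dx.$$
Multiply by $N(b)$, integrate, and use (2). This gives $\lambda\int Nr_n\le1+\lambda\int Nr_{n-1}$, and $r_0=0$. ∎

### C. Lower bound on the average detection delay

For $j\le n$, let $A_j$ be the event that $j\le T\le n$ and $j$ is the first slot attaining $\max_{k\le T}B_k$. Let $Q_j$ be the product law under which $H_1,X_1,\dots,X_{j-1},H_j$ are distributed as under $Q_\uparrow$, and $X_j,H_{j+1},X_{j+1},\dots$ as under $Q_\downarrow$.

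On $A_j$, slot $j$ is a record. The Markov property at that slot and (1) give
$$\sum_{j\le n}Q_j^y(A_j)\le(1+\Delta)\int_y^\infty Q^y_\uparrow(\tau_z\le n\wedge T)\,r_n(z)\,dz.$$
Integrating against $m$, and applying Lemma 3 and then Lemma 4, we obtain
$$\sum_{j\le n}Q_j^m(A_j)\le e\,\frac{1+\Delta}{1-\Delta}\,n^2.\tag{3}$$

The log-likelihood ratio of $P_1$ to $Q_j$ over the first $n$ slots is
$$\ell_j=\sum_{k<j}(\Delta H_k-Z_k^-)+\sum_{j<k\le n}(Z_k^+-\Delta H_k)+\Delta H_j+Z_j^++\log\frac{1-\Delta}{1+\Delta}.$$
It does not depend on the detector. Under $P_1$, the terms of the two sums have means $I_-$ and $I_+$. By the strong law of large numbers,
$$\max_{j\le n}|\ell_j-jI_--(n-j)I_+|=o(n)\quad\text{almost surely.}$$
So for any $\rho>J$, the probability $\eta_n=P_1(\max_j\ell_j>\rho n)$ tends to zero. The events $A_j$ partition $\{T\le n\}$. Changing measure to $Q_j$ on $A_j$ and using (3),
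$$P^m_1(T\le n)\le\eta_n\Gamma+e\,\frac{1+\Delta}{1-\Delta}\,n^2e^{\rho n}.$$
Lemma 1 now proves the following.

**Theorem 1.** *For exponential harvests, with any $\bar H>0$ and $E_s\ge0$,*
$$D(\gamma)\ge\frac{\log\gamma}{\max(I_+,I_-)}\,(1-o(1)),\qquad\gamma\to\infty.$$

### D. Attaining the bound when energy is plentiful

We apply Lemma 2 with $s=1$. Note that $Ee^{-\theta H_1}=1/(1+\theta)$ for $\theta>-1$, that $E_\infty e^{Z_1^+}=1+\Delta$, and that $E_\infty e^{-Z_1^-}=1-\Delta$. Each of the following choices therefore gives $E_\infty e^{V_1}=1$:
$$u_k=\epsilon+Z_k^+/\theta,\qquad(1+\Delta)e^{\theta\epsilon}=1+\theta,\quad\theta>0;$$
$$u_k=\epsilon+Z_k^-/|\theta|,\qquad(1-\Delta)e^{\theta\epsilon}=1+\theta,\quad\theta<0.$$
By the implicit function theorem, for small $\epsilon$ the equations have roots $\theta=\pm\Delta+O(\epsilon)$. The drifts are
$$\mu=\pm E_1Z_1^\pm-\theta(1-\epsilon)=I_\pm+O(\epsilon),$$
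and we use the better of the two detectors.

Suppose next that $H_k-E_s$ is exponential and that sampling follows the rule of [4]. Then every slot is sampled. Replacing $B_k$ by $B_k-E_s$ gives the model of this section with $\epsilon=0$, where the upper and lower bounds coincide. We have proved the following.

**Theorem 2.** *(a) For exponential harvests, $1/J\le\underline c\le\overline c\le1/J+O(E_s/\bar H)$ as $E_s/\bar H\to0$.*

*(b) Let $H_k-E_s$ be exponential with any positive mean. Among battery-only detectors with $\xi_k=1_{(B_k>E_s)}$, the optimal delay is $(1+o(1))\log\gamma/J$.*

*Remark.* The optimal detectors use only half of the log-likelihood ratio. The draining detector burns energy on evidence for a change and raises the alarm when it runs out. The filling detector burns energy on evidence against a change and raises the alarm when the charge grows too large.

## IV. Performance Analysis when $\bar H<E_s$

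In this regime the delay in [4] carries the factor $1/\pi_1=E_s/\bar H$. A sensor could try to avoid this factor by saving energy and spending it in a burst after the change. We show that a battery-only detector cannot avoid it with exponential harvests, but can with power-law harvests.

### A. Average detection delay for exponential harvests

We keep the units of Section III, now with $\epsilon>1$.

**Upper bound.** In Lemma 2, take a constant $t>0$ and
$$\theta=t/\epsilon,\qquad u(X_k)=\epsilon+Z_k^+/\theta,\qquad s=\frac{\theta}{(1+\Delta)e^t-1}\le\frac1\epsilon.$$
Then $E_\infty e^{V_1}=1$ and $\mu=s\,[\,t+E_1Z_1^++1-(1+\Delta)e^t\,]$. The bracket tends to $I_+>0$ as $t\to0$. Fixing a small $t$ gives $\overline c\le C_0\epsilon$, where $C_0$ depends only on $f_0$ and $f_1$.

**Lower bound.** Fix a detector with $\Gamma<\infty$. Cut the slots into *gaps*, each ending with a sample or with the alarm. Let $w(x)$ be the probability that, from initial charge $x$, some level $B_k$ in the first gap exceeds $x+\epsilon/2$. This probability does not depend on the distribution of the samples.

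Put $\delta=e^{-4I}/4$, and call a level $x$ *open* if $w(x)>\delta$. A sample taken at level $x$ is a *plunge* if $x$ is not open and the previous sample was taken above $x+\epsilon/2$. We show that long runs rich in plunges are rare before the change, and that fast sampling requires them.

*Step 1: plunges are rare under $P_\infty$.* Fix $x$. Let $g(x)$ be the mean number of gaps that upcross $x$. Let $U(x)$ be the mean number of upcrossings of $x$ in the first gap from initial charge $x$. By (E2), $N(x)=g(x)U(x)$. Also by (E2), the mean number of gaps that upcross $x$ and then exceed $x+\epsilon/2$ is $g(x)w(x)$.

Call a gap *steep* if it upcrosses $x$ and follows a sample taken above $x+\epsilon/2$, say in slot $l$. Since $Y_0=0$, there is a last upcrossing of $x$ in a slot $k\le l$. We have $Y_i>x$ for $k\le i<l$, and a sample costs $\epsilon$. So the gap containing slot $k$ ends with a sample above $x+\epsilon/2$.

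This gap precedes the steep gap, and it is no earlier than the previous steep gap. The assignment is therefore injective, and the mean number of steep gaps is at most $g(x)w(x)$. By (E2), they contain on average at most $g(x)w(x)U(x)=w(x)N(x)$ upcrossings of $x$.

Let $\sigma(dx)=s(x)N(x)\,dx$ be the occupation measure of the sampling levels. Let $R(b,dx)$ be the sub-probability kernel from one sampling level to the next under $P_\infty$. Then $\sigma R\le\sigma$. By (E1), the preceding bound says
$$\int\sigma(db)R(b,dx)\,1_{(b>x+\epsilon/2)}\le w(x)\sigma(dx).$$
Let $\tilde R$ be $R$ with the plunge transitions multiplied by $1/\delta$. It follows that $\sigma\tilde R\le2\sigma$.

Let $a(b)$ be the probability that a sample at level $b$ is the last one, so that $\int a\,d\sigma\le1$. Let $\Pi_j$ count the plunge transitions between the last $j$ samples. Then
$$E_\infty[\delta^{-\Pi_j};\text{ at least }j\text{ samples}]=\int a\,d(\sigma\tilde R^{j-1})\le2^j.$$
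Write $S$ and $\Pi$ for the numbers of samples and plunges on a path. At most $n$ starting indices lie within $n$ slots of the alarm, so Markov's inequality gives
$$P^m_\infty(T\le n,\ S=j,\ \Pi\ge j/2)\le n\,2^j\delta^{j/2}=n\,e^{-2Ij}.\tag{4}$$

*Step 2: other samples are few under $P_1$.* The bounds in this step fail with probability tending to zero as $n\to\infty$, uniformly in the detector and the initial charge.

Call a gap *long* if its total harvest is at least $\epsilon/2$. Since $\sum_{k\le n}H_k\le2n$, at most $4n/\epsilon$ long gaps end by slot $n$. Apart from the first sample, every sample that is not a plunge either ends a long gap or is taken at an open level.

Let $x^*(y)$ be the infimum of the open levels in $[y,\infty)$. For $x'\le x$, (E2) gives $w(x')\ge e^{-(x-x')}w(x)$. Hence $w(x^*(y))\ge\delta$ whenever $x^*(y)$ is finite. Say that a *trial* occurs at the first slot of a gap with $B_k\ge x^*(Y_{k-1})$. Every gap ending with a sample at an open level contains a trial. By (E2), each trial makes its gap long with conditional probability at least $\delta$.

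Comparison with a binomial variable shows that $\lceil10n/(\delta\epsilon)\rceil$ trials would produce more than $4n/\epsilon$ long gaps. So on $\{T\le n\}$, for large $n$,
$$S-\Pi\le1+\frac{4n}\epsilon+\frac{10n}{\delta\epsilon}\le\frac{j_0}2,\qquad\text{where }j_0=\frac{30n}{\delta\epsilon}.\tag{5}$$

*Step 3: change of measure.* Under $P_1$, the log-likelihood ratios of the samples actually taken form an initial segment of an i.i.d. sequence with mean $I$. By the strong law, with probability tending to one uniformly, their sum is at most $2I\max(S,j_0)$. This sum is the log-likelihood ratio of $P_1$ to $P_\infty$ for the observed path.

If $S=j>j_0$, then (5) forces $\Pi\ge j/2$. We use $P^m_\infty(T\le n)\le n$ when $S\le j_0$, and (4) otherwise. For some $\eta_n\to0$ independent of the detector,
$$P^m_1(T\le n)\le\eta_n\Gamma+n\,e^{2Ij_0}+n^2.$$
Lemma 1 applies with $\rho=60I/(\delta\epsilon)$, and we obtain the following.

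**Theorem 3.** *For exponential harvests with $\bar H<E_s$,*
$$\frac{e^{-4I}}{240\,I}\cdot\frac{E_s}{\bar H}\ \le\ \underline c\ \le\ \overline c\ \le\ C_0\,\frac{E_s}{\bar H},$$
*where $C_0$ depends only on $f_0$ and $f_1$.*

### B. A detector for power-law harvests

Both lower bounds rely on (E2): a recharging battery behaves as though it stops at every level it passes. A heavy-tailed harvest can instead jump over the levels where evidence is stored. We now assume that $H_k$ has a density satisfying
$$c_1x^{-\alpha-1}\le f_H(x)\le c_2x^{-\alpha-1}\quad\text{for all large }x,\tag{6}$$
with $c_1,c_2>0$ and $\alpha>1$. We write $\bar F(x)=P(H_1>x)$.

Fix $0<I'<I$. Since $I$ is the supremum of the divergences over finite partitions, we can quantize the samples into $v$ classes with divergence above $I'$. A word of $K$ quantized samples *passes* if its likelihood ratio is at least $e^{KI'}$. This has probability at most $e^{-KI'}$ under $P_\infty$, and probability tending to one under $P_1$. Below, $O(\cdot)$ and $o(\cdot)$ refer to $K\to\infty$ and are uniform in $\gamma$.

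Divide the battery range into blocks numbered $1,\dots,q$ from the bottom. Each block consists of half-open intervals called *cells*, and the *floor* of a cell is its lowest point. From top to bottom, a block contains:

1. A *start cell*, labelled $(1,\emptyset)$, of width $KL$.
2. *Working cells* of width $M=e^{KI'}$. There is one for every other pair $(i,\omega)$ with $1\le i\le K^2$ and $\omega$ a word of length less than $K$. They are ordered by the attempt number $i$, and then by the length of $\omega$. Their total width is $A\le K^2v^KM$.
3. A *rest cell* of width $L=Ae^{KI'}$.

The block height is $\Lambda=(K+1)L+A$, and $L=e^{O(K)}$. The start cell of block $q$ is extended to infinity.

In a rest cell, the sensor does not sample and discharges to that cell's floor. In cell $(i,\omega)$ of block $j$, it samples, appends the class to $\omega$ to form $\omega'$, and proceeds as follows.

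* If $\omega'$ is shorter than $K$, it discharges to the floor of $(i,\omega')$.
* If $\omega'$ has length $K$ and passes, it discharges to the floor of the start cell of block $j-1$. If $j=1$, it raises the alarm instead.
* Otherwise it discharges to the floor of $(i+1,\emptyset)$, or of the rest cell if $i=K^2$.

Each of these moves lowers the charge by at least $M$, which exceeds $E_s$ for large $K$. So this is a battery-only detector.

A *slip* is a harvest that lifts the battery out of its cell. From the floor of a start or working cell, a slip has probability at most $\bar F(M)=O(e^{-KI'})$. In a rest cell, the mean wait for a slip is $O(L^\alpha)$. By (6), that slip lands:

* in a working cell of the same block with probability $O(A/L)=O(e^{-KI'})$;
* in the start cell of the same block with probability $1-o(1)$;
* in the start cell of the next block up, if there is one, with probability at least $cK^{-\alpha}$ for a constant $c>0$.

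A *round* runs from one slot with $B_k$ in a start cell to the next such slot, or to the alarm. Its *index* is the block in which it begins, and the alarm has index $0$. Since no start cell can be bypassed on the way down, the index falls by at most one per round.

### C. Run-length to a false alarm and average detection delay

**False alarms.** Under $P_\infty$, consider a round of index $j$. Except with probability $O(K^3e^{-KI'})$, all $K^2$ attempts fail without a slip, and the battery then leaves the rest cell for the start cell of block $j$ or for a higher block. In that case the index does not fall.

The index therefore falls with probability at most $p_\downarrow=CK^3e^{-KI'}$, for a constant $C$. If $j<q$, it rises with probability at least $p_\uparrow=cK^{-\alpha}/2$. Put $\zeta=p_\downarrow/p_\uparrow$, which is at most $1/2$ for large $K$. For $1\le j<q$, the mean increment of $\zeta^{\text{index}}$ is at most
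$$\zeta^j\big[p_\downarrow(\zeta^{-1}-1)-p_\uparrow(1-\zeta)\big]=0.$$
For $j=q$ it is at most $\zeta^{q-1}$. This process must rise from at most $\zeta$ to $1$, so by optional stopping the mean number of rounds is at least $\zeta^{1-q}/2$.

The empty battery is at the floor of a rest cell, and its first slip begins a round with probability at least $1/2$. Hence $E_\infty T\ge\zeta^{1-q}/4$. The false alarm constraint is met with
$$q=\frac{\log\gamma}{KI'-O(\log K)}+O(1).\tag{7}$$

**Length of a round.** We now work under $P_1$. From a cell $(i,\emptyset)$ or its floor, the attempt passes without a slip and ends the round, except with a probability $\delta_K=o(1)$.

From any working cell, with probability at least $1/2$, the round therefore ends or enters a rest cell within $2K$ slots. The exit from a rest cell ends the round with probability at least $1/2$. So from every cell, the mean remaining length of a round is $O(L^\alpha)$.

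Say that a round is *derailed* when it enters a rest cell or receives a harvest of at least $KL$. The mean number of slots before it ends or is derailed is at most $K+4K\delta_K$. Derailment by a large harvest thus has probability at most $K(1+4\delta_K)\bar F(KL)$.

Smaller slips stay within the block and never increase $i$. To reach the rest cell without a large harvest, the round must visit the floors of all cells $(i,\emptyset)$ with $2\le i\le K^2$ and continue beyond each. This has probability at most $\delta_K^{K^2-1}$. Since $L=e^{O(K)}$, the mean length of a round is at most
$$K(1+4\delta_K)+\Big[K(1+4\delta_K)\bar F(KL)+\delta_K^{K^2-1}\Big]O(L^\alpha)=K(1+o(1)).$$

**Number of rounds.** Every floor is at least $KL$ below the next block. The mean number of blocks by which one harvest lifts the battery is therefore at most
$$\sum_{l\ge0}\bar F(KL+l\Lambda)=O\big((KL)^{-\alpha}\big),$$
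where we use $\alpha>1$. The mean total lift during a round is thus $o(1)$. A round contains a pass with probability at least $1-\delta_K$, so the index has mean increment at most $-1+o(1)$. By optional stopping, the mean number of rounds is at most $q(1+o(1))$.

From any state, the mean delay is therefore at most $O(L^\alpha)+qK(1+o(1))$. Substitute (7), and let $\gamma\to\infty$, then $K\to\infty$, then $I'\uparrow I$. Together with $\underline c\ge1/I$ from Section II.C, this proves the last result.

**Theorem 4.** *If the harvest density satisfies (6), then for every $E_s$, in particular when $\bar H<E_s$,*
$$D(\gamma)=\frac{\log\gamma}{I}\,(1+o(1)),\qquad\gamma\to\infty.$$

## V. Numerical Results

We evaluate the constant of Theorems 1 and 2 for a change from $\mathcal N(0,1)$ to $\mathcal N(m_1,1)$. With $\Phi$ and $\phi$ the standard normal distribution function and density,
$$\Delta=2\Phi(m_1/2)-1,\qquad I_+=\tfrac12m_1^2\,\Phi(m_1/2)+m_1\phi(m_1/2)-\Delta.$$

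**Table I.** Values from the closed form. The last column is the factor by which the delay exceeds that of an unconstrained CUSUM test.

| $m_1$ | $I$ | $I_+$ | $I_-$ | $I/J$ |
|---|---|---|---|---|
| 0.1 | 0.005 | 0.00257 | 0.00243 | 1.95 |
| 0.5 | 0.125 | 0.0708 | 0.0542 | 1.77 |
| 1 | 0.5 | 0.315 | 0.185 | 1.59 |
| 2 | 2 | 1.484 | 0.516 | 1.35 |

The example in [4] has $m_1=0.5$. With a plentiful exponential harvest, removing the register raises its first-order delay from $8\log\gamma$ to about $14.1\log\gamma$.

The draining detector is the better one throughout Table I, but this is not always so. If exponential samples change from rate $1$ to rate $2$, then $I_-=1/8$ and $I_+=\log2-5/8\approx0.068$, and the filling detector is better.

## VI. Conclusions

For the harvest distributions studied here, a sensor can detect a change with logarithmic delay using its battery as its only memory. With exponential harvests, its information rate is at most the larger of the two parts of the Kullback–Leibler divergence, and a slowdown of order $E_s/\bar H$ is unavoidable when energy is scarce. With power-law harvests, neither loss occurs to first order.

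The exact constant for exponential harvests at a fixed positive ratio $E_s/\bar H$ remains open, as does the full class of harvest distributions for which Theorem 4 holds. The construction behind that theorem has very large constants and is intended only to establish the asymptotic limit.

## References

[1] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, 1971.

[2] M. Pollak, "Optimal detection of a change in distribution," *Ann. Statist.*, vol. 13, 1985.

[3] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[4] S. Dey, "Asymptotic performance analysis of non-Bayesian quickest change detection with an energy harvesting sensor," arXiv:2001.04752, 2020.

[5] J. Geng and L. Lai, "Non-Bayesian quickest change detection with stochastic sample right constraints," *IEEE Trans. Signal Process.*, vol. 61, 2013.

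[6] T. Banerjee and V. V. Veeravalli, "Data-efficient quickest change detection in minimax settings," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[7] N. V. Maruszewski et al., "Magnetic tunnel junctions for timekeeping in intermittent computing systems," arXiv:2607.23000, 2026.

[8] M. E. Hellman and T. M. Cover, "Learning with finite memory," *Ann. Math. Statist.*, vol. 41, 1970.

[9] A. J. Yu, "Optimal change-detection and spiking neurons," *Advances in Neural Information Processing Systems*, pp. 1545–1552, 2006.

[10] A. Tarighati, J. Gross and J. Jaldén, "Decentralized hypothesis testing in energy harvesting wireless sensor networks," arXiv:1605.03316, 2016.

[11] M. Pollak and A. G. Tartakovsky, "Optimality properties of the Shiryaev–Roberts procedure," *Statistica Sinica*, vol. 19, 2009.

[12] P. H. Brill and M. J. M. Posner, "Level crossings in point processes applied to queues: single-server case," *Oper. Res.*, vol. 25, 1977.

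[13] A. E. Kyprianou, *Fluctuations of Lévy Processes with Applications*, 2nd ed., Springer, 2014.
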